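# Certifying Orthogonal Tensor Decompositions by Flattenings, with a Reduction from Finite Quotients of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal decomposition of a tensor passes to all of its flattenings. We ask which lists of flattenings are sufficient for the converse conclusion. When the weights in the decompositions are distinct, we characterize these lists by a combinatorial condition that can be checked in polynomial time. When weights may repeat, the same condition forces the tensor to be a tree of diagonal tensors joined by unitary matrices, but no algorithm can decide whether the list is sufficient. More precisely, we attach to every finitely presented group a list of flattenings of degree three. Over the complex numbers, the list is sufficient exactly if the group has no non-trivial finite quotient. Over the reals, it is sufficient exactly if all finite quotients are 2-groups.

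## 1. Introduction

Orthogonal tensor decompositions extend the singular value decomposition to higher degree, and they underlie moment methods for latent variable models [1]. Király [7] studied them relative to a *signature*, that is, a partition of the modes into blocks, each of which is treated as a single mode. He showed that a decomposition survives when blocks are merged, and used this to compute it from singular value decompositions. Those identify the summands when the weights are distinct. The same notion appears in the work of Wang, Dao Duc, Fischer and Song [15] on the partition lattice.

In the converse direction, Boralevi, Draisma, Horobeţ and Robeva [2, Section 4.1] proved that a tensor of degree at least four is orthogonally decomposable as soon as three particular flattenings are. This is how their equations for orthogonally decomposable tensors pass from degree three to all degrees. In quantum theory, Thapliyal [14] characterized such tensors of degree three by separability of their marginals. Riedel [12] gave a sufficient condition for decompositions recorded on different groups of modes to be compatible, together with examples where they are not.

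These results suggest asking for all lists of signatures that can play the role of the three flattenings in [2]. As far as we know, this question has not been considered. It resembles the implication problem for conditional independence, shown to be undecidable by Li [10] and by Kühne and Yashfe [9]. Here, however, every premise is a partition of all the modes, and the conclusion is always the same.

In this paper, we answer the question both with and without distinct weights. With distinct weights, a list is sufficient exactly if every proper set of at least two modes meets more than one block, but not all blocks, of some signature in the list (Theorem 1). With repeated weights, lists satisfying this condition can encode the finite quotients of any finitely presented group (Theorems 2 and 3). Consequently, sufficiency is undecidable, and the multiplicity of the weights needed in a counterexample has no computable bound (Theorem 4). The only substantial result we use without proof is a theorem of Bridson and Wilton [3].

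## 2. Theoretical Background

### 2.1. Tensors and Signatures

Throughout, $K$ is $\mathbb R$ or $\mathbb C$, with the standard Euclidean or Hermitian scalar product. Over $\mathbb R$, "unitary" means orthogonal. We consider tensors $T\in K^{n_1\times\dots\times n_d}$ with $d\ge3$, and call the elements of $[d]=\{1,\dots,d\}$ modes.

**2.1.1. Flattening.** For a non-empty proper subset $Z\subset[d]$, let $T_Z$ be the matrix whose rows are indexed by the modes in $Z$, and whose columns are indexed by those in the complement $Z^c$. Put $\rho_Z=T_ZT_Z^*$.

**2.1.2. Orthogonal Decomposition.** We use the orthogonal atomic decompositions of [7], normalized to have positive weights.

**Definition 2.1.** A *signature* is a partition $P=(S_1,\dots,S_k)$ of $[d]$ with $k\geq2$. The tensor $T$ *admits* $P$ if
$$T=\sum_{i=1}^r w_i\cdot a^{(1)}_i\otimes\dots\otimes a^{(k)}_i,\qquad w_i>0,$$
where, for each $j$, the $a_i^{(j)}$ are orthonormal tensors on the modes in $S_j$. It is *orthogonally decomposable* if it admits the partition into singletons.

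If $Z$ is a union of some but not all blocks, the weights $w_i$ are the non-zero singular values of $T_Z$. In particular, all matrices $T_Z$ of an orthogonally decomposable tensor have the same rank.

**Definition 2.2.** Let $\mathcal F$ be a list of signatures on $[d]$. A *counterexample* to $\mathcal F$ is a tensor, of any size, that admits every member of $\mathcal F$ but is not orthogonally decomposable. The list *certifies* over $K$ if it has no counterexample over $K$.

Signatures with three blocks can express all others.

**Lemma 2.3.** *For $k\ge3$, a tensor admits $(S_1,\dots,S_k)$ if and only if it admits $(S_1,S_j,(S_1\cup S_j)^c)$ for $j=2,\dots,k$.*

*Proof.* Necessity follows by merging blocks. Conversely, take the decompositions for two indices $j\ne j'$. Let $E$ and $\tilde E$ be the orthogonal projections onto the $S_1$-factor and the $S_j$-factor of one summand of the first. Define $E'$ and $\tilde E'$ likewise from a summand of the second. Then $ET=\tilde ET$ and $E'T=\tilde E'T$. Operators on disjoint modes commute, so
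$$EE'T=\tilde E'\tilde ET=\tilde E\tilde E'T=E'ET.$$
Thus $E$ and $E'$ commute on the column space of $T_{S_1}$, which contains their ranges. They are therefore equal or orthogonal.

Hence all the decompositions have the same $S_1$-factors $a_i$, up to order and scalars. Write $T=\sum_i w_i\,a_i\otimes R_i$. For every $j\geq 2$, each $R_i$ has a tensor factor on $S_j$, and these factors are orthonormal as $i$ varies. So $R_i$ is a multiple of their product. ∎

### 2.2. Networks on Trees

Let $\Gamma$ be a tree with leaf set $[d]$. Its other vertices are called *nodes*, and are required to have degree at least three. Removing a node $u$ partitions the leaves into a signature $P_u$. We write $u\sim u'$ for adjacency.

**Definition 2.4.** A *network* on $\Gamma$ consists of:

- **(a)** for each node $u$, a finite non-empty set $X_u$ and weights $w_u:X_u\to\mathbb R_{>0}$;
- **(b)** for adjacent nodes, unitary matrices $H^{uu'}\in K^{X_u\times X_{u'}}$, with $H^{u'u}=(H^{uu'})^\top$, and with $H^{uu'}_{ij}=0$ unless $w_u(i)=w_{u'}(j)$;
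- **(c)** for each leaf $s$, adjacent to the node $u$, orthonormal vectors $a^{us}_i\in K^{n_s}$, $i\in X_u$.

For adjacent nodes, define recursively
$$a^{uu'}_i=\sum_{j}H^{uu'}_{ij}\,c^{u'u}_j,\qquad c^{u'u}_j=\bigotimes_{u''\sim u',\;u''\ne u}a^{u'u''}_j.\tag{1}$$
By induction, these are orthonormal families. The *tensor of the network* is
$$T=\sum_{i\in X_u}w_u(i)\bigotimes_{u'\sim u}a^{uu'}_i.\tag{2}$$
This does not depend on the node $u$, since for adjacent nodes both expressions equal $\sum_{i,j}w_u(i)H^{uu'}_{ij}\,c_i^{uu'}\otimes c_j^{u'u}$. On paths, such networks are special cases of the orthogonal tensor trains of [6, 13].

By (b), all the $w_u$ have the same values with the same multiplicities. These values are the non-zero singular values of every $T_{\{s\}}$. A matrix is called *monomial* if each row and column has exactly one non-zero entry.

**Proposition 2.5.** *A non-zero tensor admits all the $P_u$ if and only if it is the tensor of a network on $\Gamma$. If all matrices of the network are monomial, the tensor is orthogonally decomposable.*

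*Proof.* Formula (2) is a decomposition with signature $P_u$. Conversely, choose a decomposition (2) for each node, and define the $c^{u'u}_j$ as in (1). For adjacent nodes $u,u'$, let $Z$ be the set of leaves on the side of $u'$. Both $(a^{uu'}_i)_i$ and $(c^{u'u}_j)_j$ are orthonormal eigenbases of $\rho_Z$ on its range, with eigenvalues $w_u(i)^2$ and $w_{u'}(j)^2$. So they are related by a unitary matrix $H^{uu'}$ as in (1), which vanishes between different weights. Comparing the two expansions of $T$ gives $w_u(i)H^{uu'}_{ij}=w_{u'}(j)H^{u'u}_{ji}$, hence $H^{u'u}=(H^{uu'})^\top$.

If the matrices are monomial, each step in (1) only permutes labels and multiplies by scalars of modulus one. Then (2) expands to an orthogonal decomposition. ∎

### 2.3. Certification for Distinct Weights

**Definition 2.6.** A signature *splits* a set $Z\subset[d]$ if $Z$ meets at least two of its blocks, but not all of them. The non-empty intersections of $Z$ with the blocks are the *parts* of $Z$.

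Put $\pi(Z)=\operatorname{Tr}\rho_Z^2$, so that $\pi(Z)=\pi(Z^c)$. The inequality in the next lemma is a known property of separable states, see [11]. Using such inequalities around a cycle to force equality, as we do afterwards, follows an idea in [14].

**Lemma 2.7.** *Suppose that $T$ admits a signature which splits $Z$ into $Z_1,\dots,Z_m$. Then $\pi(Z)\le\pi(Z_l)$ for all $l$. If equality holds for all $l$, then $T$ admits $(Z_1,\dots,Z_m,Z^c)$.*

*Proof.* One block is disjoint from $Z$, and orthogonality on that block removes the cross terms from $\rho_Z$. So $\rho_Z$ is a sum of tensor products of positive semidefinite matrices on the parts. Diagonalizing these gives
$$\rho_Z=\sum_q p_q\bigotimes_{l}x_{q,l}x_{q,l}^*,\qquad \rho_{Z_l}=\sum_q p_q\,x_{q,l}x_{q,l}^*,$$
with $p_q>0$ and unit vectors $x_{q,l}$. Therefore
$$\pi(Z)=\sum_{q,q'}p_qp_{q'}\prod_{l'}|\langle x_{q,l'},x_{q',l'}\rangle|^2\le\sum_{q,q'}p_qp_{q'}|\langle x_{q,l},x_{q',l}\rangle|^2=\pi(Z_l).$$

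Suppose that equality holds for all $l$, and fix $q,q'$. If one of the $m$ scalar products is non-zero, all the others have modulus one. As $m\ge2$, the same then holds for the first. So two terms of $\rho_Z$ are either proportional, or orthogonal in every part. After proportional terms are merged, the vectors $\bigotimes_l x_{q,l}$ are the left singular vectors in a singular value decomposition of $T_Z$. This is the required decomposition. ∎

**Theorem 1.** *For a list $\mathcal F$ of signatures on $[d]$, the following are equivalent, over either field:*

- **(i)** *Every $Z\subset[d]$ with $2\le|Z|\le d-1$ is split by a member of $\mathcal F$.*
- **(ii)** *There is a tree $\Gamma$ such that every non-zero tensor admitting all members of $\mathcal F$ is the tensor of a network on $\Gamma$.*
- **(iii)** *Every tensor that admits each member of $\mathcal F$ with pairwise distinct weights is orthogonally decomposable.*

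*Proof.* Assume (i). Split $[d-1]$, then its parts, and so on, until singletons remain. Join each set to its parts, and join the leaf $d$ to $[d-1]$. This defines a tree $\Gamma$.

Let $T\neq0$ admit all members of $\mathcal F$. For $s\ne s'$, repeated splitting leads from $\{s\}^c$ to $\{s'\}$. Lemma 2.7 gives $\pi(\{s\})=\pi(\{s\}^c)\le\pi(\{s'\})$. By symmetry, $\pi$ has the same value on all singletons. For a node $Z$ of $\Gamma$ and $s\in Z$, we have
$$\pi(\{d\})=\pi([d-1])\le\pi(Z)\le\pi(\{s\}).$$
So equality holds at every splitting in $\Gamma$. By Lemma 2.7, $T$ admits the signature of every node, and Proposition 2.5 gives (ii).

The member of $\mathcal F$ that splits $[d-1]$ has $\{d\}$ as a block. Its weights are thus those of the network. If they are distinct, all matrices are monomial by Definition 2.4(b). This gives (iii).

Now suppose that (i) fails for a set $Z$, and let
$$T=(2\,e_1^{\otimes Z}+e_2^{\otimes Z})\otimes e_1^{\otimes Z^c}.$$
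For each member of $\mathcal F$, the set $Z$ lies in one block or meets all blocks. Accordingly, $T$ admits that member with one summand, or with weights $2$ and $1$. But $T_{\{s\}}$ has rank two for $s\in Z$ and rank one otherwise. Hence (ii) and (iii) both fail. ∎

**Example 2.8.** The list $12|3|4$, $1|2|34$ satisfies (i). It has the counterexample
$$T=\sum_{i,j\in\{0,1\}}(-1)^{ij}\,e_i\otimes e_i\otimes e_j\otimes e_j,$$
for which $T_{\{1\}}$ has rank two and $T_{\{1,3\}}$ has rank four; compare [12, Eq. (9)]. So the assumption on the weights in (iii) is needed.

## 3. Relation to Finite Abelian Groups

By Theorem 1, what remains is to understand when a list forces a network to be orthogonally decomposable. We show that this contains a problem about subgroups.

### 3.1. The Subgroup Problem

**Data:** A finite set $\Lambda$ of at least three symbols, one of which is denoted $\top$, and finitely many conditions of the two forms
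$$D_h\subseteq\sum_{f\in R}D_f\quad(\emptyset\ne R\subseteq\Lambda\setminus\{h\}),\qquad\qquad D_f\cap D_g=0\quad(f\ne g).$$

**Task:** Find a non-zero finite abelian group $A$ and subgroups $D_f$, $f\in\Lambda$, which satisfy the conditions and have $D_\top=A$. We call this a *solution in $A$*.

### 3.2. Algebraic Formulation via Messages

In this section, all nodes of $\Gamma$ have degree at least four. We describe conditions on a network that can each be imposed by one signature. They are phrased in terms of the usual sum-product messages on a tree [8].

**Definition 3.1.** Let $W$ be a non-empty connected set of nodes, none adjacent to a leaf. Let $\partial W$ be the set of nodes outside $W$ that are adjacent to it. A *test* is a pair $(W,t)$ with $t\in\partial W$.

Given a network, direct the edges meeting $W$ towards $t$, and choose a *label* $y_u\in X_u$ for each $u\in\partial W\setminus\{t\}$. For such $u$, let $m_u\in K^{X_u}$ be the unit vector at $y_u$. For $u\in W$, let $m_u$ be the entrywise product of the messages that $u$ receives. In both cases, $u$ sends the *message* $H^{u'u}m_u$ to the next node $u'$.

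The network *passes* the test if, for all labels, the message received by $t$ has at most one non-zero entry.

**Remark 3.2.** Let $u\in W$ be the neighbour of $t$. Passing means that $m_u$ is always a multiple of the complex conjugate of a column of $H^{ut}$.

Messages that a node receives from different neighbours depend on disjoint sets of labels. As the labels vary, the messages along any fixed edge span the whole space. This follows by induction, since entrywise products of spanning sets span.

For each $u\in\partial W$, order its neighbours outside $W$; there are at least three. Let $S_1$ consist of the leaves in the first of these branches, for all $u\ne t$. Let $S_2$ consist of the leaves in the second branch, for all $u$ including $t$. Let $S_3$ be the remaining leaves, and put $Q(W,t)=(S_1,S_2,S_3)$.

**Proposition 3.3.** *The tensor of a network admits $Q(W,t)$ if and only if the network passes $(W,t)$.*

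*Proof.* For $y\in\prod_{u\in\partial W}X_u$, let $\Phi(y)$ be the entry at $y_t$ of the message received by $t$. Expanding (2) at $t$ by means of (1) gives
$$T=\sum_y w_t(y_t)\,\Phi(y)\bigotimes_{u\in\partial W}\ \bigotimes_{u'\sim u,\;u'\notin W}a^{uu'}_{y_u}.$$
The $S_2$-factors are orthonormal as $y$ varies, and so are the $S_3$-factors. Hence
$$\operatorname{rank}T_{S_2}=|\operatorname{supp}\Phi|.\tag{3}$$
Two $S_1$-factors are equal if the tuples agree outside $t$, and orthogonal otherwise. If the test is passed, the non-zero terms therefore form a decomposition with signature $Q(W,t)$. If not, two of them have the same $S_1$-factor. Then $\operatorname{rank}T_{S_1}<\operatorname{rank}T_{S_2}$, and no such decomposition exists. ∎

**Lemma 3.4.** *Suppose that $(W,t)$ is passed. Let $u\in W$ be the neighbour of $t$, and let $\nu$ be a message received by $u$. Then the support of each column of $H^{ut}$ is contained in $\operatorname{supp}\nu$ or disjoint from it.*

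*Proof.* Keep $\nu$ fixed and vary the other messages received by $u$. The resulting $m_u$ span all vectors supported in $\operatorname{supp}\nu$. By Remark 3.2, this space is spanned by some of the columns. The other columns are orthogonal to it. ∎

The next lemma produces groups. It is a variant of the correspondence between strongly complementary bases and finite abelian groups [5], in which zero entries are allowed.

**Lemma 3.5.** *Suppose that $(\{v\},t)$ is passed for every neighbour $t$ of $v$. Then the supports of the columns of $H^{vu}$ form a partition of $X_v$ into classes, which is the same for all neighbours $u$.*

*Fix a class $C$, and let $C_u\subseteq X_u$ index the columns with support $C$. There is an abelian group $A$, with $2A=0$ if $K=\mathbb R$, and there are identifications of $C$ with the character group $\hat A$ and of each $C_u$ with $A$, such that*
$$H^{vu}_{\chi\xi}=\theta_u(\chi)\,\chi(\xi)\,\eta_u(\xi)\qquad(\chi\in C,\ \xi\in C_u).$$
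*Here $\theta_u$ and $\eta_u$ vanish nowhere on $C$ and $C_u$, and $\prod_u\theta_u$ is constant on $C$.*

*Proof.* Call a tuple $(b_u)$, with one column from each $H^{vu}$, *active* if $\sum_x\prod_ub_u(x)\ne0$. Any columns $b_u$, $u\ne t$, with non-zero product extend to an active tuple. By the tests, an active tuple satisfies
$$\overline{b_t}\ \propto\ \prod_{u\ne t}b_u\qquad\text{for every }t,\tag{4}$$
with non-zero constants. So its members have the same support. Also $|b_t|^2\propto\prod_u|b_u|$ for every $t$. Thus all the $|b_u|$ are proportional, and $|b_t|^2\propto|b_t|^{\deg v}$. Hence $|b_t|$ is constant on its support.

Two columns from different matrices that are non-zero at a common position belong to an active tuple, so they have the same support. For two columns of one matrix, compare both with a column of another. This proves the first claim. Unitarity gives $|C_u|=|C|$.

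Fix an active tuple $(\theta_u)$ with support $C$, and a point $x_0\in C$. By (4), $\prod_u\theta_u$ is constant on $C$. Let $A_u$ be the set of functions $b/\theta_u$ on $C$, rescaled to equal $1$ at $x_0$, where $b$ runs through the columns indexed by $C_u$. It consists of $|C|$ functions of modulus one, and contains the constant $1$.

By (4), $A_uA_{u'}\subseteq\overline{A_t}$ for distinct $u,u',t$. In particular, $A_u=\overline{A_t}$ whenever $u\ne t$. As there are at least three neighbours, all $A_u$ equal one set $A$, closed under conjugation and multiplication. So $A$ is a group, consisting of $\pm1$-valued functions if $K=\mathbb R$. It spans $K^C$, so evaluation at the points of $C$ gives $|C|=|A|$ distinct characters. Writing $A$ additively yields the formula. ∎

Suppose that, in any test with $v\in W$, this node sends the message $\nu$ to a neighbour $r$. Orthogonality of characters gives, for $\xi\in C_r$,
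$$\nu(\xi)=\kappa\,\eta_r(\xi)\sum_{\xi+\sum_{u}\xi_u=0}\ \prod_{u}\eta_u(\xi_u)\,m_u(\xi_u).\tag{5}$$
Here $u$ runs through the other neighbours of $v$, the $\xi_u$ lie in $C_u=A$, and $\kappa\neq0$ is a constant.

### 3.3. Encoding the Subgroup Problem

Given a subgroup problem, we build the following tree with $d=18|\Lambda|$ leaves.

**Tree:** There are two adjacent nodes $v$ and $z$, called *hubs*. For every $f\in\Lambda$ there are two *arms*: a node $f$ adjacent to $v$, and a node $\hat f$ adjacent to $z$. Each arm has three further neighbours, its *terminals*, and each terminal carries three leaves. We fix one terminal $t_f$ of each arm $f$.

**Tests:**

- **(T1)** $(\{v\},t)$ and $(\{z\},t)$, for all neighbours $t$ of the respective hub.
- **(T2)** $(\{f,v,z,\hat f\},t)$, for all $f$ and all six terminals $t$ of $f$ and $\hat f$.
- **(T3)** $(\{\top\},v)$.
- **(T4)** $(\{v,h\}\cup R,\ t_h)$, for each condition $D_h\subseteq\sum_{f\in R}D_f$.
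- **(T5)** $(\{v,z,\hat f,\hat g\},\top)$, for each condition $D_f\cap D_g=0$.

**List:** $\mathcal F$ consists of the $Q(W,t)$ for these tests, and of the $P_u$ for all nodes. Each $P_u$ is replaced by signatures with three blocks, as in Lemma 2.3.

By Propositions 2.5 and 3.3, the non-zero tensors admitting all members of $\mathcal F$ are exactly the tensors of networks that pass all the tests. We write $\operatorname{mult}(T)$ for the largest multiplicity of a non-zero singular value of $T_{\{1\}}$.

**Theorem 2.** *Let $\mathcal F$ be the list of a subgroup problem.*

- **(i)** *If $T$ is a counterexample to $\mathcal F$, the problem has a solution in a group $A$ with $|A|\le\operatorname{mult}(T)$. If $K=\mathbb R$, one can take $2A=0$.*
- **(ii)** *If the problem has a solution in $\mathbb F_p^n$ for a prime $p$, then $\mathcal F$ has a counterexample of size $p^n\times\dots\times p^n$ over $\mathbb C$, and also over $\mathbb R$ if $p=2$.*

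*Proof.* **(i)** Take a network for $T$. By (T1), Lemma 3.5 applies at both hubs.

*Some class at $v$ has more than one element.* Suppose not. Then all $H^{vu}$ are monomial. The classes at $z$ are the supports of the columns of $H^{zv}$, so all $H^{zu}$ are monomial too.

Let $t$ be a terminal of an arm $r$, and consider the test (T2) with target $t$. The hub next to $r$ has a neighbour in $\partial W$, which sends it a column of a monomial matrix. So each message from this hub to $r$ has at most one non-zero entry. These messages span, so every singleton occurs as a support. By Lemma 3.4, $H^{rt}$ is monomial. Proposition 2.5 now makes $T$ orthogonally decomposable, a contradiction.

Fix a class $C$ at $v$ with $|C|>1$, and take $A$ and the identifications $C_u=A$ from Lemma 3.5. As $C$ is the support of a column, $w_v$ is constant on $C$. Thus $|A|\le\operatorname{mult}(T)$. Define
$$D_f=\big\langle\,\xi-\xi'\ :\ \xi,\xi'\in C_f\text{ lie in the support of one column of }H^{ft_f}\,\big\rangle\subseteq A.$$

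*The condition $D_\top=A$.* In (T3), the messages received by $v$ span, and each has at most one non-zero entry. So one of them has support $\{\chi\}$ with $\chi\in C$. The corresponding $m_\top$ is a non-zero multiple of the conjugate of column $\chi$ of $H^{\top v}$. Its support is therefore $C_\top$. A column of $H^{\top t_\top}$ is an entrywise factor of $m_\top$, so that column vanishes nowhere on $C_\top$. Hence $D_\top=A$.

*Periodicity.* Consider a test (T2) or (T4) with target $t_h$. The hub $v$ has at least one neighbour in $\partial W$. Suppose that every such neighbour $u$ has its label in $C_u$, and let $\nu$ be the message from $v$ to $h$. We claim that
$$\operatorname{supp}\nu\cap C_h\ \text{ is a union of cosets of }D_h.\tag{6}$$
By (5), changing one of these labels within $C_u$ translates this set by an arbitrary element of $A$. Let $\xi,\xi'\in C_h$ lie in the support of one column of $H^{ht_h}$. By Lemma 3.4, each translate contains both or neither of them. So the set is invariant under adding $\xi-\xi'$, which proves (6).

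*The conditions $D_h\subseteq\sum_{f\in R}D_f$.* In (T4), use Remark 3.2 to choose labels such that all messages received by $v$ are non-zero at one point of $C$. Then each neighbour $u\in\partial W$ of $v$ has its label in $C_u$, and $\nu$ is not identically zero on $C_h$. For $f\in R$, the set $\operatorname{supp}m_f\cap C_f$ lies in a coset of $D_f$. By (5), $\operatorname{supp}\nu\cap C_h$ lies in a coset of $\sum_{f\in R}D_f$. By (6), it contains a coset of $D_h$. The inclusion follows.

*The conditions $D_f\cap D_g=0$.* For every $l\in\Lambda$, choose a column $b_l$ of $H^{z\hat l}$ that is non-zero at $0\in C_z$. Label the terminals of $\hat f$ and $\hat g$ so that the messages $\mu_f,\mu_g$ from these arms to $z$ are non-zero there too. In the tests below, give the label $0\in C_u$ to every neighbour $u$ of $v$ that needs one. By (5), the message sent by $v$ then has support $-(\operatorname{supp}m_z\cap C_z)$ in $A$.

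In the test (T2) with target $t_f$, take
$$m_z=\mu_f\prod_{l\ne f}b_l.$$
By (6), this vanishes nowhere on $D_f\subseteq C_z$. Likewise, $\mu_g\prod_{l\ne g}b_l$ vanishes nowhere on $D_g$. In (T5), the vector
$$m_z=\mu_f\,\mu_g\prod_{l\ne f,g}b_l$$
therefore vanishes nowhere on $D_f\cap D_g$. So the message received by $\top$ has at least $|D_f\cap D_g|$ non-zero entries. Since the test is passed, $D_f\cap D_g=0$. This proves (i).

**(ii)** Let $A=\mathbb F_p^n$ and $N=p^n$. Let $F$ be the Fourier matrix, with entries $N^{-1/2}\exp(2\pi i\,x\cdot y/p)$. For a subspace $D\subseteq A$, let $\mathcal S(D)$ be the set of functions
$$(\text{scalar})\cdot(\text{character of }A)\cdot(\text{indicator of a coset of }D).$$
These are the coset states familiar from quantum codes [4]. The set $\mathcal S(D)$ is a union of $N$ mutually orthogonal lines, and is closed under conjugation. Moreover,
$$\mathcal S(D)\cdot\mathcal S(D')\subseteq\mathcal S(D\cap D'),\qquad F\,\mathcal S(D)=\mathcal S(D^\perp).\tag{7}$$

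Define a network with all $X_u=A$, all weights $1$, and the standard basis at each leaf. Put $F$ on every edge at a hub. For each terminal $t$ of $f$, let the columns of $H^{ft}$ be an orthonormal basis taken from $\mathcal S(D_f)$. For the terminals of $\hat f$, use $\mathcal S(D_f^\perp)$. If $p=2$, all these data can be taken real.

We check the tests by (7). A neighbour in $\partial W$ sends a hub an element of $\mathcal S(A)$, and multiplication by such an element preserves each $\mathcal S(D)$. An arm in $W$ that sends to its hub sends an element of $\mathcal S(D_f^\perp)$ if it is $f$, and of $\mathcal S(D_f)$ if it is $\hat f$.

- In (T1) and (T3), the target receives an element of $F\mathcal S(A)=\mathcal S(0)$. This has at most one non-zero entry.
- In (T2) with a terminal of $f$ as target, the messages along $\hat f\to z\to v\to f$ lie in $\mathcal S(D_f)$, $\mathcal S(D_f^\perp)$ and $\mathcal S(D_f)$. So $m_f\in\mathcal S(D_f)$, which suffices by Remark 3.2. The other direction is the same with $D_f^\perp$ in place of $D_f$.
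- In (T4), we have $m_v\in\mathcal S(\bigcap_{f\in R}D_f^\perp)$. So $h$ receives an element of $\mathcal S(\sum_{f\in R}D_f)$ from $v$. Multiplying by the two columns from its other terminals gives $m_h\in\mathcal S(D_h)$.
- In (T5), we have $m_z\in\mathcal S(D_f\cap D_g)=\mathcal S(0)$. So $m_v\in\mathcal S(A)$, and $\top$ receives an element of $\mathcal S(0)$.

Thus the tensor $T$ of the network admits every member of $\mathcal F$. In the test $(\{v\},z)$, the support of $\Phi$ is given by $\sum_uy_u=0$. By (3), one flattening of $T$ has rank $N^{|\Lambda|}$, while $T_{\{1\}}$ has rank $N>1$. So $T$ is not orthogonally decomposable. ∎

## 4. Algorithms

### 4.1. Deciding Certification for Distinct Weights

Condition (i) of Theorem 1 involves exponentially many sets, but only few need to be inspected.

> **Algorithm 1.** Certification for distinct weights.
>
> *Input:* A list $\mathcal F$ on $[d]$. *Output:* A set violating Theorem 1(i), or the answer that there is none.
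>
> 1. For each $s\in[d]$, start from the collection whose only member is $[d]\setminus\{s\}$, and perform steps 2 and 3.
> 2. While some set in the collection is split by a member of $\mathcal F$, replace it by its parts.
> 3. If a set with at least two elements remains, return it.
> 4. If no set was returned, answer that there is none.

A returned set clearly violates the condition. Conversely, let $E$ violate it, and take $s\notin E$. If $P\in\mathcal F$ splits a set containing $E$, then $E$ misses a block of $P$. Since $P$ does not split $E$, the set $E$ lies in one part. So $E$ is never separated, and a set is returned. For each $s$, fewer than $2d$ sets occur, so $O(|\mathcal F|\,d^3)$ operations suffice.

### 4.2. Undecidability for Repeated Weights

Let $G$ be a finitely presented group. We add generators for the identity $\varepsilon$, for inverses, and for the prefixes of the relators. We may then assume that all relations have the form $\alpha\beta=\gamma$ with generators $\alpha,\beta,\gamma$, and that they include $\alpha\varepsilon=\alpha$ and $\varepsilon\alpha=\alpha$ for every generator $\alpha$.

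The next lemma is the classical von Staudt construction, in the form used for group presentations in [9], with one added condition that excludes trivial actions.

**Lemma 4.1.** *From the presentation one can compute a subgroup problem which has a solution in $A$ if and only if $A\cong M^3$ for a non-zero finite right $G$-module $M$ satisfying*
$$M=\sum_\alpha M(\alpha-1),\tag{8}$$
*where $\alpha$ runs through the generators.*

*Proof.* Besides $D_\top$, use subgroups $A_1,A_2,A_3,B$, and $D^\alpha_{ij}$ for each generator $\alpha$ and $1\le i<j\le3$. First impose
$$A_1\cap A_2=0,\quad A_1\subseteq B,\quad A_2\subseteq B,\quad B\cap A_3=0,\quad D_\top\subseteq A_1+A_2+A_3.$$
These give $A=A_1\oplus A_2\oplus A_3$. For each $D=D^\alpha_{ij}$, impose
$$D\subseteq A_i+A_j,\quad D\cap A_i=D\cap A_j=0,\quad A_i\subseteq D+A_j,\quad A_j\subseteq D+A_i.$$
These say that $D=\{x-\sigma^\alpha_{ij}x:x\in A_i\}$ for an isomorphism $\sigma^\alpha_{ij}:A_i\to A_j$. For each relation $\alpha\beta=\gamma$, impose $D^\gamma_{13}\subseteq D^\alpha_{12}+D^\beta_{23}$. Comparing components shows that this means $\sigma^\gamma_{13}=\sigma^\beta_{23}\sigma^\alpha_{12}$.

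Identify $A_1,A_2,A_3$ with one group $M$ through $\sigma^\varepsilon_{12}$ and $\sigma^\varepsilon_{23}$. The relations involving $\varepsilon$ give $\sigma^\alpha_{12}=\sigma^\alpha_{13}=\sigma^\alpha_{23}$. These automorphisms then define a right action of $G$ on $M$.

Finally, impose $A_2\subseteq\sum_\alpha D^\alpha_{12}$. The elements of this sum that lie in $A_2$ are the $-\sum_\alpha x_\alpha\alpha$ with $\sum_\alpha x_\alpha=0$. Eliminating $x_\varepsilon$ shows that they form $\sum_\alpha M(\alpha-1)$. So the last condition is (8).

Conversely, a module satisfying (8) gives a solution in $M^3$ by the same formulas, with $B=A_1+A_2$. ∎

**Theorem 3.** *From a finite presentation of a group $G$, one can compute a list $\mathcal F_G$ of signatures with three blocks, satisfying the conditions of Theorem 1, such that:*

- **(i)** *$\mathcal F_G$ certifies over $\mathbb C$ if and only if $G$ has no non-trivial finite quotient.*
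- **(ii)** *$\mathcal F_G$ certifies over $\mathbb R$ if and only if every finite quotient of $G$ is a 2-group.*

*Proof.* Take the list of the problem in Lemma 4.1. It satisfies Theorem 1(ii) by construction.

By Theorem 2(i), a counterexample yields a non-zero finite module $M$ satisfying (8). So the image of $G$ in $\operatorname{Aut}M$ is a non-trivial finite quotient. Over $\mathbb R$, the module is an $\mathbb F_2$-vector space. A 2-group acting on it would fix a non-zero linear form. This form would vanish on the right side of (8), which is impossible. So the image is not a 2-group.

Conversely, let $p$ be a prime, and let $\bar G$ be a finite quotient that is not a $p$-group. Some composition factor $M$ of the regular module $\mathbb F_p[\bar G]$ has a non-trivial action. Otherwise $\bar G$ would embed into a group of unitriangular matrices over $\mathbb F_p$, which is a $p$-group. The right side of (8) is a non-zero submodule of the simple module $M$, so (8) holds. Theorem 2(ii) now gives a counterexample. For (i), take any $p$ not dividing $|\bar G|$. For (ii), take $p=2$. ∎

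**Example 4.2.** For $G=\mathbb Z/2\mathbb Z$, the list $\mathcal F_G$ certifies orthogonal decomposability of real tensors of every size. It has a complex counterexample of size $27\times\dots\times27$, coming from the action of $-1$ on $\mathbb F_3$.

We now use the theorem of Bridson and Wilton [3, Theorem A]: no algorithm decides, from a finite presentation, whether the group has a non-trivial finite quotient.

**Theorem 4.** *Fix $K=\mathbb R$ or $K=\mathbb C$.*

- **(i)** *No algorithm decides, given $d$ and a list of signatures on $[d]$, whether the list certifies over $K$.*
- **(ii)** *There is no computable function $\varphi$ such that every non-certifying list on $[d]$ has a counterexample with $\operatorname{mult}(T)\le\varphi(d)$. In particular, the size of a smallest counterexample has no computable bound.*

*Both statements remain true for lists of signatures with three blocks that satisfy the conditions of Theorem 1.*

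*Proof.* The abelianization of $G$ is computable from a presentation. If it is non-trivial, then $G$ has a non-trivial finite quotient. So the problem of Bridson and Wilton remains undecidable for perfect groups. A non-trivial finite quotient of a perfect group is never a 2-group. For perfect $G$, Theorem 3 therefore says that $\mathcal F_G$ certifies over $K$ exactly if $G$ has no non-trivial finite quotient. This proves (i).

Suppose that $\varphi$ exists. By Theorem 2(i) and Lemma 4.1, a perfect $G$ then has a non-trivial finite quotient exactly if its subgroup problem has a solution with $|A|\le\varphi(d)$. A finite search would decide this, which proves (ii). ∎

## 5. Conclusion

For distinct weights, the lists of flattenings that certify an orthogonal decomposition are described by a splitting condition, which does not depend on the field and can be checked quickly. For repeated weights, this condition still reduces the tensor to a network on a tree. The unitary freedom left in the singular value decompositions along the edges is then enough to carry finite modules over arbitrary finitely presented groups. As a result, certification depends on the field, and no algorithm decides it.
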